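\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\title{The martingale Sinkhorn algorithm with many assets and many dates:\\ bounded potentials and exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

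\begin{document}
\maketitle

\begin{abstract}
We study entropy martingale optimal transport for $n$ assets and $N$ dates. After the initial date, only the law of each asset at each date is prescribed. The martingale property is required in the joint filtration, which may contain a stochastic volatility factor. We assume that the marginals are compactly supported, that consecutive marginals are in strict convex order with each support interior to the convex hull of the next, and that the reference cost is bounded and measurable. We prove that the optimizer has bounded dual potentials and that the Sinkhorn algorithm converges exponentially in relative entropy.

The constants depend on the marginals through a number $K$ quantifying these assumptions, and on the cost through its oscillation $M$ in a single price, which need not be small. For fixed $K$ and $M$, the potentials are bounded independently of $n$ and $N$, and for Markovian costs the greedy algorithm needs $O(n^3)$ sweeps per digit, whatever $N$ is. For costs with memory $r$ it needs at most $n(Cn)^{2r}$ sweeps, and an example shows that the exponent in such a contraction rate must grow linearly with $r$. For any memory, the error after $k$ greedy steps is at most $\mathrm{poly}(n,N,K,M)/k$.
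\end{abstract}

\tableofcontents

\section{Introduction}

Martingale optimal transport \cite{BHP,GHT} describes the pricing models that agree with quoted vanilla options. Its entropic version (EMOT) selects among them the model closest to a given reference model. It was proposed as a calibration method in \cite{HL,DMHL,Guyon}, where the optimizer is computed by Sinkhorn-type iterations.

A market quotes options on many assets and for many maturities, and a vanilla option involves one asset and one maturity. The calibration problem therefore has $nN$ separate marginal constraints, tied together by the reference model and by a martingale constraint in the joint filtration. Without entropy, this multi-asset problem is studied in \cite{Lim,EGLO}, and dual attainment for several periods is obtained in \cite{CLS}.

The rigorous theory of EMOT mostly concerns two dates with fully prescribed laws. Dual potentials are constructed in \cite{NW} on the line and in \cite{CMS} in any dimension. Exponential convergence of the Sinkhorn algorithm is proved in \cite{CCRW} on the line and by Kazeykina, Ren and Wang \cite{KRW} in any dimension. The paper \cite{BLS} treats a variant in which the martingale multiplier is updated by a gradient step.

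Multi-period Sinkhorn schemes appear in \cite{BCHLV,Gautam}, and the latter states linear convergence on a finite state space. The general theorem of \cite{EL} gives exponential convergence under linear constraints, provided the log-densities of the iterates stay bounded. Without martingale constraints, linear convergence for several marginals is proved in \cite{Carlier} for the cyclic order and in \cite{KSP} for the greedy order introduced in \cite{AWR}. In \cite{KRW,EL,Carlier} the rates deteriorate exponentially with the supremum norm of the cost or of the log-densities. For a model of $n$ assets over $N$ dates, this norm is typically of order $nN$.

The starting point of the present work is \cite{KRW}. From it we take the hypothesis of strict convex order and the plan of the proof: bound the potentials modulo affine functions, prove a stability estimate, and combine it with the entropy decrement. We carry out this plan for the multi-asset, multi-period problem, with an arbitrary factor process and a bounded, possibly path-dependent cost. The marginals are compactly supported, and each support is interior to the convex hull of the next. To our knowledge, the existence of bounded potentials and the exponential convergence were not known in this setting. Our main point, however, is quantitative: the supremum norm of the cost does not enter the estimates. For Markovian costs, and with the constants $K,M$ of Section~\ref{sec:main} fixed, the number of greedy sweeps per digit is polynomial in $n$ and independent of $N$ (Theorem~\ref{thm:exp}). No weak dependence between the assets and no mixing of the factor is assumed. For costs with long memory no polynomial contraction rate is possible (Theorem~\ref{thm:lower}), but the number of steps needed to reach an accuracy $\eta$ remains polynomial in $n,N,K,M$ and $1/\eta$ (Theorem~\ref{thm:poly}).

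Two arguments replace those of \cite{KRW}. For the bound on the potentials, we resample one asset at one date and merge it back into its original path after a geometric time. This preserves the joint martingale property, at an entropy cost independent of $n$ and $N$. The construction adjusts the mean of a kernel whose density is bounded below; related corrections for two marginals are used in \cite{CMS,MW}. For stability, we show that a portfolio of vanilla options cannot be replicated too well by trading all the assets. The difficulty is that the hedge in each asset depends on all the others, so we have no dimension-free pointwise control on how the next transition reacts to a change of one price. We control this reaction in relative entropy only. That is enough to find a common part of finitely many transitions, on which we build signed martingale kernels.

Section~\ref{sec:main} states the results. Section~\ref{sec:identities} contains the entropy identities. The uniform bounds and the existence of potentials are proved in Section~\ref{sec:uniform}, and stability in Section~\ref{sec:stability}. Section~\ref{sec:convergence} gives the convergence rates and the example with long memory.

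\section{Main results}\label{sec:main}

There are $n$ assets with values in $\R^d$ and dates $t=0,\dots,N$. In the usual application $d=1$. Put
\[
\cI:=\{1,\dots,n\}\times\{1,\dots,N\},\qquad m:=nN.
\]
The price $x_t^i$ of asset $i$ at date $t$ has a prescribed law $\mu^i_t$ and ranges over its support $\cX^i_t$. For $\alpha=(i,t)$ we also write $x_\alpha,\mu_\alpha,\cX_\alpha$. A factor $z_t$, for instance a volatility, takes values in a standard Borel space, which may be a single point. We write $x_t=(x_t^1,\dots,x_t^n)$ and call $\omega_t=(x_s,z_s)_{s\le t}$ the history at date $t$.

Fix a law $\rho_0$ of $\omega_0$ under which $x^i_0\sim\mu_0^i$, for instance a Dirac mass. Fix also arbitrary probability kernels $\Lambda_t(z_0,\dots,z_{t-1};\mathrm dz_t)$. The reference measure is the probability
\[
R:=e^{-c}\rho,\qquad \rho:=\rho_0\otimes\rho_1\otimes\dots\otimes\rho_N,\qquad
\rho_t:=\mu_t^1\otimes\dots\otimes\mu_t^n\otimes\Lambda_t\quad(t\ge1).
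\]
Let $\cM$ be the set of laws $Q$ of $\omega_N$ with initial law $\rho_0$ such that $\E_Q[x_t\mid\omega_{t-1}]=x_{t-1}$ for $t\ge1$. Denote by $Q_\alpha$ the law of $x_\alpha$ under $Q$, and by $H$ the relative entropy. The EMOT problem is
\begin{equation}\label{eq:emot}
\inf\bigl\{H(Q\mid R):\ Q\in\cM,\ Q_\alpha=\mu_\alpha\text{ for all }\alpha\in\cI\bigr\}.
\end{equation}

\begin{assumption}[Marginals]\label{ass:marg}
For every $(i,t)\in\cI$:
\begin{enumerate}
\item \textbf{Geometry.} $\cX^i_{t-1}$ and $\cX^i_t$ are compact, and $\cX^i_{t-1}\subset\operatorname{int}\conv\cX^i_t$.
\item \textbf{Strict convex order.} $\int u\dd\mu^i_{t-1}<\int u\dd\mu^i_t$ for every convex $u:\R^d\to\R$ that is not affine on $\conv\cX^i_t$.
\end{enumerate}
\end{assumption}

The supports need not be convex, so discrete marginals are allowed. By Lemma~\ref{lem:kernel}, the marginals of each asset have a common mean, which we take to be $0$. The same lemma gives a constant $K\ge2$ and Borel functions $\gamma^i_t$ on $\cX^i_{t-1}\times\cX^i_t$ such that
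\begin{equation}\label{eq:K1}
K^{-1}\le\gamma^i_t\le K,\qquad
\int(1,y)\,\gamma^i_t(x,y)\,\mu^i_t(\mathrm dy)=(1,x),\qquad
\int\gamma^i_t(x,\cdot)\,\mu^i_{t-1}(\mathrm dx)=1\quad\mu^i_t\text{-a.e.}
\end{equation}
Let $\Sigma_\alpha$ be the covariance matrix of $\mu_\alpha$, which is invertible. Enlarging $K$, we also have
\begin{equation}\label{eq:K2}
y\cdot\Sigma_\alpha^{-1}y\le K\qquad\text{for all }y\in\conv\cX_\alpha,\ \alpha\in\cI.
\end{equation}
In particular $d\le K$. We fix such a $K$. Each of these conditions involves only two consecutive marginals of one asset.

\begin{assumption}[Reference cost]\label{ass:cost}
The cost $c$ is bounded and Borel. We denote by $M$ a bound for the change of $c$ when a single price $x_\alpha$, $\alpha\in\cI$, is changed. We denote by $r\in\{1,\dots,N\}$ a \emph{memory} of $c$, meaning that
\[
c=\sum_{t=1}^Nc_t(x_{(t-r)_+},\dots,x_t;\ z_0,\dots,z_t)
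\]
with bounded Borel $c_t$. The cost is called \emph{Markovian} if $r=1$.
\end{assumption}

Every bounded cost has memory $N$. The Markovian case allows any dependence on the past of the factor. A typical example is
\[
c_t=\sum_ic^i_t(x^i_{t-1},x^i_t;z_0,\dots,z_t)+\frac1n\sum_{i,j}c^{ij}_t(x^i_t,x^j_t)
\]
with uniformly bounded terms. Here $M$ does not depend on $n$ or $N$, while $\|c\|_\infty$ can be of order $nN$.

A \emph{potential} is a family $\psi=(\psi_\alpha)_{\alpha\in\cI}$ of bounded Borel functions. A \emph{strategy} is a family of bounded Borel maps $h_t(\omega_{t-1})\in(\R^d)^n$. We write
\[
\Psi_t:=\sum_i\psi^i_t(x^i_t),\qquad\Psi:=\sum_t\Psi_t,\qquad h\bullet x:=\sum_th_t\cdot(x_t-x_{t-1}).
\]

\begin{definition}[Martingale Sinkhorn iteration]\label{def:sinkhorn}
Start from $\psi^0=0$. Given $\psi=\psi^k$, perform two steps.

\smallskip\noindent\textbf{Step 1.} Put $W_N=c$. For $t=N,\dots,1$, let $h_t(\omega_{t-1})$ be the minimizer in
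\begin{equation}\label{eq:backward}
-W_{t-1}(\omega_{t-1}):=\min_{h\in(\R^d)^n}\log\int\exp\bigl(-\Psi_t-W_t-h\cdot(x_t-x_{t-1})\bigr)\dd\rho_t .
\end{equation}
Define the transition kernels and the path law
\begin{equation}\label{eq:kernel}
P_t:=e^{W_{t-1}-W_t-\Psi_t-h_t\cdot(x_t-x_{t-1})}\rho_t,\qquad
\pi_\psi:=\rho_0\otimes P_1\otimes\dots\otimes P_N=e^{W_0-\Psi-h\bullet x}R.
\end{equation}
Let $p_\alpha$ be the density of $(\pi_\psi)_\alpha$ with respect to $\mu_\alpha$, and put $H_\alpha(\psi):=H(\mu_\alpha\mid(\pi_\psi)_\alpha)$. The current iterate is $\pi^k:=\pi_{\psi^k}$.

\smallskip\noindent\textbf{Step 2.} Choose $\alpha\in\cI$, set $\psi^{k+1}_\alpha:=\psi^k_\alpha+\log p_\alpha$, and keep the other components.

\smallskip
The iteration is divided into \emph{sweeps} of $m$ steps. The order is \emph{greedy} if $\alpha$ always maximizes $H_\alpha(\psi^k)$. It is \emph{cyclic} if each sweep visits every index once.
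\end{definition}

Step~1 is the classical computation of a minimal entropy martingale measure \cite{Frittelli}. For $n=N=1$ and no factor, the $\pi^k$ are the martingale iterates of \cite{KRW}.

Assumptions~\ref{ass:marg} and~\ref{ass:cost} are in force throughout. The letter $C$ denotes constants that depend only on $K$ and $M$ and may change from line to line. Our first result controls every potential whose marginals are nearly correct.

\begin{theorem}[Uniform bound modulo affine functions]\label{thm:bound}
There is an absolute constant $C_0\ge1$ such that the following holds with
\[
\varepsilon_0:=(C_0K^{18})^{-1},\qquad\Gamma_0:=C_0K^{10}(1+M).
\]
If $\max_\alpha H_\alpha(\psi)\le\varepsilon_0$, then, after subtracting an affine function from each $\psi_\alpha$,
\[
\int e^{-\psi_\alpha}\dd\mu_\alpha=1,\qquad\int\psi_\alpha\dd\mu_\alpha\le\Gamma_0,\qquad
\|\psi_\alpha+\log p_\alpha\|_\infty\le\Gamma_0 .
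\]
\end{theorem}

This leads to dual potentials for \eqref{eq:emot}, with bounds that depend neither on $n$ nor on $N$.

\begin{theorem}[Representation of the optimizer]\label{thm:rep}
Problem \eqref{eq:emot} has finite value and a unique minimizer $\pi^\star$. There are a potential $\psi^\star$, a strategy $h^\star$ and a bounded function $W_0^\star$ such that
\[
\frac{\mathrm d\pi^\star}{\mathrm dR}=\exp\Bigl(W^\star_0(\omega_0)-\sum_{\alpha}\psi^\star_\alpha(x_\alpha)-h^\star\bullet x\Bigr),\qquad
|\psi^\star_\alpha|\le\Gamma_0,\qquad|h^{\star,i}_t\cdot(x^i_t-x^i_{t-1})|\le\Gamma_0 .
\]
Each $\psi_\alpha^\star$ is unique up to affine functions and $\mu_\alpha$-null sets.
\end{theorem}

Next, the error on path space is controlled by the errors in the individual marginals.

\begin{theorem}[Stability]\label{thm:stab}
If $\max_\alpha H_\alpha(\psi)\le\varepsilon_0$, then
\[
H(\pi^\star\mid\pi_\psi)\le n(Cn)^{2r}\sum_{\alpha\in\cI}H_\alpha(\psi).
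\]
\end{theorem}

Write $\Delta_k:=H(\pi^\star\mid\pi^k)$. The following is our main result.

\begin{theorem}[Exponential convergence]\label{thm:exp}
There is $C=C(K,M)$ such that, with $A:=n(Cn)^{2r}$, we have $\Delta_0\le Cm$ and, for all $k,s\ge0$,
\begin{align*}
\Delta_k&\le\Bigl(1-\frac1{mA}\Bigr)^k\Delta_0&&\text{for the greedy order,}\\
\Delta_{sm}&\le\Bigl(1-\frac1{m^2A}\Bigr)^s\Delta_0&&\text{for every cyclic order.}
\end{align*}
In particular, for a Markovian cost, $s$ greedy sweeps reduce the error by the factor $e^{-s/(C^2n^3)}$, whatever the number of dates.
\end{theorem}

For $n=N=1$ this gives the convergence theorem of \cite{KRW}, without convexity of the terminal support or continuity of the cost. The constant $C$ is exponential in a polynomial of $K$ and $M$. The next bound is polynomial in all parameters and ignores the memory. For a cost $c/\varepsilon$ it is therefore polynomial in $1/\varepsilon$.

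\begin{theorem}[Polynomial bound for any memory]\label{thm:poly}
There is an absolute constant $C_1$ such that, for the greedy order,
\[
\Delta_k\le C_1K^{38}(1+M)^2\,\frac{m^2}k,\qquad k\ge1 .
\]
\end{theorem}

Finally, the exponential dependence on the memory in Theorem~\ref{thm:exp} cannot be removed.

\begin{theorem}[Long memory]\label{thm:lower}
There are absolute constants $K,M$ with the following property. For every $r\ge2$ there are problems with $d=1$, $N=r$ and arbitrarily large $n$ for which, whatever the order of the updates, a bound $\Delta_k\le(1-\beta)^k\Delta_0$ for all $k$, with $\beta\in(0,1)$, forces $\beta\le n^{-(r-1)/7}$.
\end{theorem}

\begin{remark}[Necessity of the assumption on the marginals]
Suppose that the marginals are compactly supported and that no $\mu_\alpha$, $\alpha\in\cI$, is carried by a hyperplane. If a feasible law has the form in Theorem~\ref{thm:rep}, then the law of $(x^i_{t-1},x^i_t)$ dominates $q\,\mu^i_{t-1}\otimes\mu^i_t$ for some $q>0$. After centering, this gives $\cX^i_{t-1}\subset(1-q)\conv\cX^i_t$, and it makes Jensen's inequality strict. Thus Assumption~\ref{ass:marg} is necessary for bounded potentials and strategies to exist.
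\end{remark}

\begin{remark}[Scope of the estimates]
We count iterations and not arithmetic operations. Step~1 is a backward induction over a state space whose size is in general exponential in $n$.

Keeping $K$ fixed as $N$ grows requires the variances to grow geometrically. For example, let $\mu^i_t$ be uniform on $[-\sqrt{T_t},\sqrt{T_t}]$. The proof of Lemma~\ref{lem:kernel} gives a bounded $K$ when the ratios $T_t/T_{t-1}$ stay away from $1$. It gives $K=O(N)$ for equally spaced maturities. In the second case Theorem~\ref{thm:poly} is still polynomial in $N$, but Theorem~\ref{thm:exp} is not.
\end{remark}

\section{Entropy identities and optimality}\label{sec:identities}

We first check that the iteration is well defined. If $W_t$ is bounded, Assumption~\ref{ass:marg}(1) shows that the function minimized in \eqref{eq:backward} is coercive, and strongly convex on bounded sets, uniformly in $\omega_{t-1}$. Hence $h_t$ and $W_{t-1}$ are well defined, bounded and Borel. The first-order condition says that $x_t$ has mean $x_{t-1}$ under $P_t$, so $\pi_\psi\in\cM$. The functions $\log p_\alpha$ are bounded as well.

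A uniformly small change of $\Psi_t+W_t$ changes the minimized function uniformly little. By strong convexity the same is true of its minimizer. Therefore
\begin{equation}\label{eq:cont}
\psi\longmapsto\log(\mathrm d\pi_\psi/\mathrm dR)\quad\text{is continuous for the supremum norms.}
\end{equation}
Backward induction also shows that $W_t-\sum_{s\le t}c_s$ depends only on the factor and on the prices at dates $t-r+1,\dots,t$. Consequently
\begin{equation}\label{eq:memory}
P_s\text{ does not depend on }x_t\text{ when }s>t+r.
\end{equation}

Define
\[
J_\psi(Q):=H(Q\mid\rho)+\int(c+\Psi)\dd Q,\qquad
D(\psi):=\int W_0\dd\rho_0-\sum_\alpha\int\psi_\alpha\dd\mu_\alpha .
\]

\begin{proposition}[Entropy identities]\label{prop:id}
For all potentials $\psi,\psi'$ and all $Q\in\cM$,
\begin{gather}
H(Q\mid R)+\sum_\alpha\int\psi_\alpha\dd(Q_\alpha-\mu_\alpha)=D(\psi)+H(Q\mid\pi_\psi),\label{eq:pyth}\\
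D(\psi')=D(\psi)+\sum_\alpha\int(\psi'_\alpha-\psi_\alpha)(p_\alpha-1)\dd\mu_\alpha-H(\pi_\psi\mid\pi_{\psi'}).\label{eq:breg}
\end{gather}
If step $k$ updates the index $\alpha$ and $\pi^{k+1/2}:=p_\alpha(x_\alpha)^{-1}\pi^k$, then
\begin{equation}\label{eq:decr}
D(\psi^{k+1})-D(\psi^k)=H(\pi^{k+1}\mid\pi^{k+1/2})+H(\pi^{k+1/2}\mid\pi^k),\qquad H(\pi^{k+1/2}\mid\pi^k)=H_\alpha(\psi^k).
\end{equation}
\end{proposition}

\begin{proof}
Since $\int h\bullet x\dd Q=0$, identity \eqref{eq:pyth} follows from \eqref{eq:kernel}. Applying it to $\psi$ and $\psi'$ with $Q=\pi_\psi$ gives \eqref{eq:breg}. Applying it to $\psi^k$ and $\psi^{k+1}$ with $Q=\pi^{k+1}$ gives
\[
D(\psi^{k+1})-D(\psi^k)=H(\pi^{k+1}\mid\pi^k)+\int\log p_\alpha\dd\pi^{k+1}_\alpha-\int\log p_\alpha\dd\mu_\alpha .
\]
This is \eqref{eq:decr}, because $\pi^{k+1/2}_\alpha=\mu_\alpha$.
\end{proof}

Thus $\pi_\psi$ is the unique minimizer of $J_\psi$ on $\cM$. It follows that neither $\pi_\psi$ nor $D(\psi)$ changes when affine functions are added to the $\psi_\alpha$. If $\pi_{\psi^\star}$ has the marginals $\mu_\alpha$, then \eqref{eq:pyth} shows that it is the unique solution $\pi^\star$ of \eqref{eq:emot}, and that
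\begin{equation}\label{eq:gap}
H(\pi^\star\mid\pi_\psi)=D(\psi^\star)-D(\psi).
\end{equation}
The same computation started from a history $\omega_t$ gives
\begin{equation}\label{eq:value}
W_t(\omega_t)=\min_Q\Bigl\{H(Q\mid\rho_{t+1}\otimes\dots\otimes\rho_N)+\int\Bigl(c+\sum_{s>t}\Psi_s\Bigr)\dd Q\Bigr\},
\end{equation}
where $Q$ ranges over the laws of martingale continuations of $\omega_t$.

\section{Uniform estimates and existence of the optimizer}\label{sec:uniform}

The estimates of this section compare $\pi_\psi$ with a martingale in which one asset has been redrawn for a short time.

\subsection{Affine gauges and resampling}

\begin{definition}[Normalized potentials and good gauge]
A potential is \emph{$B$-normalized} if $\int e^{-\psi_\alpha}\dd\mu_\alpha=1$ and $\int\psi_\alpha\dd\mu_\alpha\le B$ for all $\alpha$. We then write $\hat\mu_\alpha:=e^{-\psi_\alpha}\mu_\alpha$. It is in the \emph{good gauge} if, in addition, every $\hat\mu_\alpha$ has mean zero.
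\end{definition}

Each $\psi_\alpha$ is brought into the good gauge by a unique affine function. Its slope is found by minimizing $b\mapsto\int e^{b\cdot y-\psi_\alpha}\dd\mu_\alpha$, which is coercive because $0\in\operatorname{int}\conv\cX_\alpha$. We denote by $B(\psi)\ge0$ the value of $\max_\alpha\int\psi_\alpha\dd\mu_\alpha$ in the good gauge.

For a probability $q$ on $\cX_\alpha$, put $j_\alpha(q):=\int\psi_\alpha\dd q+H(q\mid\mu_\alpha)$. If $\psi$ is $B$-normalized, then $j_\alpha(q)=H(q\mid\hat\mu_\alpha)$ and $\int(\psi_\alpha)_+\dd\mu_\alpha\le B+1$. Hence
\begin{equation}\label{eq:j}
j_\alpha\ge0,\qquad j_\alpha(\hat\mu_\alpha)=0,\qquad j_\alpha(q)\le4K(1+B)\quad\text{if }q\le2K\mu_\alpha .
\end{equation}

\begin{lemma}[Cost of resampling]\label{lem:resample}
Let $(X,Z)$ have a law $P$ with $J_\psi(P)<\infty$, and let $I\subset\cI$ be an independent random set. Draw $Y_\alpha$, $\alpha\in I$, successively from laws $k_\alpha$ that may depend on $(X,Z)$ and on the earlier draws. Let $Q$ be the law of the path in which $X_\alpha$ is replaced by $Y_\alpha$ for $\alpha\in I$. Then
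\[
J_\psi(Q)-J_\psi(P)\le\E\sum_{\alpha\in I}\bigl(M+j_\alpha(k_\alpha)-j_\alpha(P_\alpha)\bigr).
\]
The same holds for continuations of a given history and the functional in \eqref{eq:value}.
\end{lemma}

\begin{proof}
By convexity of $J_\psi$, we may assume that $I$ is deterministic. Let $P'$ and $\rho'$ be the marginals on the coordinates that are kept. Then $\rho=\rho'\otimes\bigotimes_{\alpha\in I}\mu_\alpha$, so superadditivity of entropy gives
\[
H(P\mid\rho)\ge H(P'\mid\rho')+\sum_{\alpha\in I}H(P_\alpha\mid\mu_\alpha).
\]
By the chain rule and convexity, $H(Q\mid\rho)\le H(P'\mid\rho')+\sum_{\alpha\in I}\E H(k_\alpha\mid\mu_\alpha)$. The cost changes by at most $M|I|$. Adding the change of $\int\Psi$ gives the claim.
\end{proof}

We apply the lemma to the following \emph{merging construction}. Put $\theta:=1/(16K^2)$. Let $X$ be a martingale in the filtration of $(X,Z)$, and suppose that $X^i_t$ has been replaced by some $Y_t\in\cX^i_t$. Let $\tau>t$ be independent of $(X,Z,Y_t)$, with $\mathbb P(\tau=s\mid\tau\ge s)=\theta$. Then $\E(\tau-t)=1/\theta$. For $s\ge\tau$ put $Y_s=X^i_s$. For $t<s<\tau$, $s\le N$, use fresh randomness to draw $Y_s$ from the $\mu^i_s$-density
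\begin{equation}\label{eq:merge}
y\longmapsto\gamma^i_s(Y_{s-1},y)+\frac\theta{1-\theta}\,(Y_{s-1}-X^i_{s-1})\cdot(\Sigma^i_s)^{-1}y .
\end{equation}
By \eqref{eq:K2}, the second term is at most $1/(4K)$ in absolute value. So \eqref{eq:merge} is a probability density bounded by $2K$.

Consider the filtration generated by $(X,Z,Y)$ and the events $\{\tau\le s\}$. On $\{\tau\ge s\}$, the conditional mean of $Y_s$ given the past is
\[
\theta X^i_{s-1}+(1-\theta)Y_{s-1}+\theta(Y_{s-1}-X^i_{s-1})=Y_{s-1}.
\]
The process $X$ remains a martingale in this filtration. Hence the path with $Y$ in place of $X^i$ is a martingale from date $t$ on.

\subsection{Uniform bounds}

\begin{proposition}[Bounds for the martingale step]\label{prop:reg}
Let $\psi$ be $B$-normalized, and put $\Gamma:=2^{11}K^5(1+M+B)$. Let $\alpha=(i,t)\in\cI$.
\begin{enumerate}
\item A change of $x_\alpha$ changes $W_t$ by at most $\Gamma/2$, and $W_s$, $s>t$, by at most $M$.
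\item $|h^i_t\cdot(y-y')|\le\Gamma/2$ for $y,y'\in\conv\cX_\alpha$.
\item Under $\pi_\psi$, the law of $x_\alpha$ given the other coordinates of $\omega_t$ lies between $e^{-\Gamma}\hat\mu_\alpha$ and $e^\Gamma\hat\mu_\alpha$. In particular $|\psi_\alpha+\log p_\alpha|\le\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For $s>t$, the two histories have the same martingale continuations, and \eqref{eq:value} gives the bound $M$. Now let $\omega_t$ and $\omega'_t$ differ only in $x_\alpha$. Take the optimal continuation of $\omega_t$, and apply the merging construction with $Y_t=x'_\alpha$. The result is a martingale continuation of $\omega'_t$. Changing $x_\alpha$ costs at most $M$, and at most $\tau-t-1$ further prices are redrawn. By Lemma~\ref{lem:resample} and \eqref{eq:j},
\[
W_t(\omega'_t)-W_t(\omega_t)\le\theta^{-1}\bigl(M+4K(1+B)\bigr)\le64K^3(1+M+B).
\]

(2) Fix $\omega_{t-1}$ and put $v:=(y'-y)/(8K^2)$. Modify $P_t$ by replacing $x^i_t$ with an independent draw from the density $\gamma_\alpha(x^i_{t-1},\cdot)+v\cdot\Sigma_\alpha^{-1}(\cdot)$. This density lies in $[0,2K]$ and has mean $x^i_{t-1}+v$. Call $q$ the resulting law of $(x_t,z_t)$. By \eqref{eq:kernel},
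\[
\int(\Psi_t+W_t)\dd q+H(q\mid\rho_t)=W_{t-1}-h^i_t\cdot v+H(q\mid P_t)\ge W_{t-1}-h^i_t\cdot v .
\]
For $q=P_t$ the left side would equal $W_{t-1}$. The proof of Lemma~\ref{lem:resample}, with $W_t$ in place of $c$, therefore bounds the left side by $W_{t-1}+68K^3(1+M+B)$. Thus $h^i_t\cdot(y-y')\le544K^5(1+M+B)$.

(3) By (1) and (2), $\log(\mathrm dP_t/\mathrm d\rho_t)+\psi_\alpha(x_\alpha)$ has oscillation at most $\Gamma$ in $x_\alpha$.
\end{proof}

The bound $\Gamma$ is linear in $B$. This allows us to absorb it when the marginal errors are small.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Put $\psi$ in the good gauge, let $B=B(\psi)$, and let $\Gamma$ be as above. We claim that if $\max_\alpha\|p_\alpha-1\|_{L^1(\mu_\alpha)}\le\delta\le1/(4K^2)$, then
\begin{equation}\label{eq:apriori}
B\le\theta^{-2}\Bigl(M+\log2K+\delta\Gamma+\max_\alpha H_\alpha(\psi)\Bigr).
\end{equation}
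Write $P=\pi_\psi$ and let $(X,Z)\sim P$. By Proposition~\ref{prop:reg}(3), for every $\alpha$,
\begin{equation}\label{eq:err}
\int\psi_\alpha\dd\mu_\alpha-j_\alpha(P_\alpha)=\int(\psi_\alpha+\log p_\alpha)(1-p_\alpha)\dd\mu_\alpha+H_\alpha(\psi)\le\delta\Gamma+H_\alpha(\psi).
\end{equation}

\emph{Gain at one date.} Choose $\alpha=(i,t)$ with $\int\psi_\alpha\dd\mu_\alpha=B$. The function $\bar\gamma:=\E\gamma_\alpha(X^i_{t-1},\cdot)$ is a probability density with mean zero, and $|\bar\gamma-1|\le K\delta\le1/(4K)$. Draw $Y_t$ from
\[
k_\alpha:=\bigl(\gamma_\alpha(X^i_{t-1},\cdot)+1-\bar\gamma-\theta\bigr)\mu_\alpha+\theta\hat\mu_\alpha=:(1-\theta)k'+\theta\hat\mu_\alpha .
\]
Here $k'$ is a probability with $k'\le2K\mu_\alpha$ and $\E k'=\mu_\alpha$. Thanks to the good gauge, $k_\alpha$ has mean $X^i_{t-1}$. By convexity of $j_\alpha$ and \eqref{eq:j},
\[
\E j_\alpha(k_\alpha)\le(1-\theta)B+\log2K=\int\psi_\alpha\dd\mu_\alpha+\log2K-\theta B .
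\]

\emph{Merging with the correct marginals.} Continue with the merging construction. At date $t+1$ only, add to \eqref{eq:merge} the function $1-\E\gamma^i_{t+1}(Y_t,\cdot)$. Since $Y_t\sim(1-\theta)\mu_\alpha+\theta\hat\mu_\alpha$, this function is orthogonal to affine functions and bounded by $\theta K\le1/(4K)$. The density thus stays in $[0,2K]$ and keeps its mass and mean.

Given $\tau$, each $Y_s$ with $t<s<\tau$ now has law $\mu^i_s$. This follows by induction from \eqref{eq:K1}, because $Y_{s-1}$ and $X^i_{s-1}$ are centered and the second term of \eqref{eq:merge} averages to zero. The kernel $k^i_s$ used at such a date therefore satisfies
\[
\E[j^i_s(k^i_s)\mid\tau]\le\int\psi^i_s\dd\mu^i_s+\log2K .
\]

\emph{Conclusion.} The new path has a law $Q\in\cM$, so $J_\psi(Q)\ge J_\psi(P)$. On average at most $1/\theta$ prices are redrawn. Lemma~\ref{lem:resample} and \eqref{eq:err} give
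\[
0\le-\theta B+\theta^{-1}\Bigl(M+\log2K+\delta\Gamma+\max_\alpha H_\alpha(\psi)\Bigr),
\]
which is \eqref{eq:apriori}.

Under the hypothesis of the theorem, Pinsker's inequality allows $\delta=\sqrt{2\varepsilon_0}$. For $C_0$ large, $\theta^{-2}\delta\Gamma\le(1+M+B)/2$. Then $B$ is at most an absolute constant times $K^5(1+M)$. Enlarging $C_0$, we get $B\le\Gamma\le\Gamma_0$, and Proposition~\ref{prop:reg}(3) concludes.
\end{proof}

We will also use that, in this situation, Proposition~\ref{prop:reg} holds with $\Gamma_0$ in place of $\Gamma$.

\subsection{Marginal convergence and existence of the optimizer}

\begin{lemma}[One cyclic sweep]\label{lem:sweep}
There is $\varepsilon_1=\varepsilon_1(K,M)>0$ with the following property. If $D$ increases by $\eta\le\varepsilon_1/m$ during a cyclic sweep, then the potential $\psi$ at the end of the sweep satisfies, for all $\alpha$,
\[
|\log p_\alpha|\le C,\qquad H_\alpha(\psi)\le Cm\eta\le\varepsilon_0 .
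\]
\end{lemma}

\begin{proof}
Number the potentials of the sweep $\psi^0,\dots,\psi^m$, with marginal densities $p^k_\alpha$, and put $B:=\max_kB(\psi^k)<\infty$. The sweep consists of $2m$ half-steps, whose entropies add up to $\eta$ by \eqref{eq:decr}. For each $\alpha$, one of the half-step measures has marginal $\mu_\alpha$. Entropy dominates the squared Hellinger distance, so the triangle inequality gives
\begin{equation}\label{eq:hell}
\int\bigl(\sqrt{p^k_\alpha}-1\bigr)^2\dd\mu_\alpha\le2m\eta,\qquad\|p^k_\alpha-1\|_{L^1(\mu_\alpha)}\le\delta:=2\sqrt{2m\eta}.
\end{equation}

Suppose that $\alpha$ is updated in the step from $l$ to $l+1$. Put $p':=p^l_\alpha$ if $k\le l$, and $p':=1$ if $k>l$. We claim that $|\log(p'/p^k_\alpha)|\le C(1+B)$. For $k\le l$ we have $\psi^k_\alpha=\psi^l_\alpha$, and the claim follows from Proposition~\ref{prop:reg}(3). For $k>l$ we have $\psi^k_\alpha=\psi^l_\alpha+\log p^l_\alpha$. By the same proposition, this function has, modulo affine functions, a normalized representative bounded by $C(1+B)$. Applying the proposition to $\psi^k$ with this representative proves the claim.

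Since $\int\log(p'/p^k_\alpha)\,p^k_\alpha\dd\mu_\alpha\le0$, it follows that
\[
H_\alpha(\psi^k)\le-\int\log p'\dd\mu_\alpha+\int\log\frac{p'}{p^k_\alpha}\,(1-p^k_\alpha)\dd\mu_\alpha\le\eta+C(1+B)\delta .
\]
For $\varepsilon_1$ small, \eqref{eq:apriori} gives $B\le C+C(1+B)\delta$, and hence $B\le C$. Thus $|\log p^m_\alpha|\le C$. On this range $p-1-\log p\le C(\sqrt p-1)^2$, so \eqref{eq:hell} gives $H_\alpha(\psi^m)\le Cm\eta$. Decreasing $\varepsilon_1$ makes this at most $\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The law $\prod_{i,t}\gamma^i_t(x^i_{t-1},x^i_t)\,\rho$ is feasible and has finite entropy. By \eqref{eq:pyth}, $D$ is bounded above. Along a cyclic iteration, the increase of $D$ per sweep therefore tends to zero. By Lemma~\ref{lem:sweep} and Theorem~\ref{thm:bound}, the potentials $\psi^{(s)}$ at the ends of the sweeps are uniformly bounded in the good gauge. Their marginal densities $p_\alpha^{(s)}$ tend to $1$ in $L^1$.

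Let $\psi^\star$ be a weak-$*$ limit along a subsequence, and let $p^\star_\alpha$ be the marginal densities of $\pi_{\psi^\star}$. Adding \eqref{eq:breg} to the same identity with the two potentials exchanged gives
\[
H(\pi_{\psi^{(s)}}\mid\pi_{\psi^\star})+H(\pi_{\psi^\star}\mid\pi_{\psi^{(s)}})=\sum_\alpha\int(\psi^{(s)}_\alpha-\psi^\star_\alpha)(p^\star_\alpha-p^{(s)}_\alpha)\dd\mu_\alpha .
\]
The right side tends to zero along the subsequence. By Pinsker's inequality, $p^\star_\alpha=1$ almost everywhere. Hence $\pi^\star:=\pi_{\psi^\star}$ is the unique minimizer.

The bounds follow from Theorem~\ref{thm:bound} and Proposition~\ref{prop:reg}(2), after passing to the good gauge and modifying $\psi^\star$ on null sets. Uniqueness of the potentials follows from Proposition~\ref{prop:hedge} below, applied to the difference of two representations.
\end{proof}

\section{A stability estimate}\label{sec:stability}

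The curvature of $D$ is the mean square error in hedging a portfolio of vanilla options. We bound this error from below and then deduce Theorem~\ref{thm:stab}. Two elementary facts are needed.

First, by \eqref{eq:K2}, an affine function $\ell$ satisfies $\sup_{\cX_\alpha}\ell^2\le2K\int\ell^2\dd\mu_\alpha$. Hence
\begin{equation}\label{eq:affine}
\int_S\ell^2\dd\mu_\alpha\ge\frac12\int\ell^2\dd\mu_\alpha\qquad\text{whenever }\mu_\alpha(S^c)\le\frac1{4K}.
\end{equation}
If $\psi$ is $B$-normalized, we may take $S=\{\psi_\alpha\le4K(B+1)\}$ and obtain
\begin{equation}\label{eq:nondeg}
\int\ell^2\dd\hat\mu_\alpha\ge\tfrac12e^{-4K(B+1)}\int\ell^2\dd\mu_\alpha .
\end{equation}

Second, let $Q$ be a law of $(y^1,\dots,y^n,z)$. Let $\bar y^j$ and $V_j$ be the conditional mean and covariance of $y^j$ given all the other coordinates, and assume that $V_j^{-1}$ is bounded. For vectors $v_j\in\R^d$, the signed measure
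\begin{equation}\label{eq:shift}
\Bigl(1+\sum_jv_j\cdot V_j^{-1}(y^j-\bar y^j)\Bigr)Q
\end{equation}
has mass one and shifts the mean of each $y^j$ by exactly $v_j$. Indeed, the $j$-th term is orthogonal to every function of the other coordinates.

\begin{proposition}[Lower bound for the hedging error]\label{prop:hedge}
Let $\psi$ be $B$-normalized. Let $G=a(\omega_0)+\sum_\alpha g_\alpha(x_\alpha)+b\bullet x$, where $a$ is bounded, $g$ is a potential and $b$ is a strategy. Then
\[
\sum_\alpha\ \inf_{\ell\text{ affine}}\int(g_\alpha-\ell)^2\dd\hat\mu_\alpha\le n(C_Bn)^{2r}\int G^2\dd\pi_\psi ,
\]
where $C_B$ depends only on $K,M,B$.
\end{proposition}

\begin{proof}
The value of $C_B$ may change from line to line. Let $G_s(\omega_s)$ be the conditional expectation of $G$, defined for every history by the kernels \eqref{eq:kernel}. Fix $\alpha=(i,t)$ and put $u:=\min(t+r,N)$. Fix a history $\omega_t$ and points $y_0,\dots,y_{d+1}\in\cX_\alpha$. For a history $\omega_s$ extending $\omega_t$, let $\omega^l_s$ be the same history with $x_\alpha$ replaced by $y_l$.

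\emph{A common part of the transitions.} Let $t<s\le u$, fix $\omega_{s-1}$, and put $P^l:=P_s(\omega^l_{s-1},\cdot)$. We claim that $H(P^0\mid P^l)\le3\Gamma$, with $\Gamma$ from Proposition~\ref{prop:reg}. To see this, take the logarithm of the ratio of the densities \eqref{eq:kernel} and integrate it against $P^0$. The terms $W_{s-1}$ and $W_s$ contribute at most $\Gamma$ each. If $s>t+1$, both trading terms have mean zero. If $s=t+1$, they contribute $h^i_s(\omega^l_t)\cdot(y_0-y_l)$, which is at most $\Gamma$ because $y_0,y_l\in\conv\cX^i_s$.

It follows that $\int(\log\frac{\mathrm dP^0}{\mathrm dP^l})_+\dd P^0\le3\Gamma+1$. By Jensen's inequality, the measure $\min_lP^l$ has mass
\[
\int\exp\Bigl(-\max_l\log\frac{\mathrm dP^0}{\mathrm dP^l}\Bigr)\dd P^0\ge e^{-(d+1)(3\Gamma+1)} .
\]
Let $Q$ be this measure, normalized to a probability. Then $Q\le C_BP^l$ for every $l$.

\emph{Signed martingale kernels.} Each function $\log(\mathrm dP^l/\mathrm d\rho_s)+\Psi_s$ has oscillation at most $\Gamma$ in each $x^j_s$, and so does their minimum. Hence under $Q$ the law of $x^j_s$ given the other coordinates dominates $e^{-\Gamma}\hat\mu^j_s$. By \eqref{eq:nondeg}, $V_j\succeq C_B^{-1}\Sigma^j_s$.

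Use \eqref{eq:shift} to move the mean of $x_s$ under $Q$ to the last price vector of $\omega^l_{s-1}$, and call the result $S^l_s$. By \eqref{eq:K2}, each of the $n$ terms in \eqref{eq:shift} is bounded by $C_B$. Therefore
\begin{equation}\label{eq:signed}
|S^l_s|\le C_Bn\,P_s(\omega^l_{s-1},\cdot).
\end{equation}
For $s>t+1$ the kernel $S^l_s$ does not depend on $l$. For $s=t+1$ it is the value at $y_l$ of an affine measure-valued function that does not depend on $l$.

Let $S^l$ be the signed law of the coordinates after date $t$, built from $S^l_s$ for $s\le u$ and from $P_s$ for $s>u$. By \eqref{eq:memory}, the latter kernels do not depend on $l$. Thus $S^l$ is also affine in $y_l$.

\emph{Cancellation.} Define numbers $\lambda_l$ by
\[
\sum_l\lambda_lf(y_l)=\det\bigl[\,1,\ \Sigma_\alpha^{-1/2}y_l,\ f(y_l)\,\bigr]_{0\le l\le d+1},
\]
that is, as the cofactors of the last column. They annihilate affine functions, and $|\lambda_l|\le C$ by \eqref{eq:K2}.

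Consider $\int G(\omega^l_t,\cdot)\dd S^l=\int G_u(\omega^l_t,\cdot)\dd S^l$. The trading terms after date $t$ integrate to zero. The terms $g^j_s$ with $s>t$ have integrals that are affine in $y_l$. Apart from $g_\alpha(y_l)$, the terms up to date $t$ are affine in $y_l$ as well. Finally, $G_{t-1}$ does not depend on $l$. Hence
\[
\sum_l\lambda_lg_\alpha(y_l)=\sum_l\lambda_l\int(G_u-G_{t-1})(\omega^l_t,\cdot)\dd S^l .
\]
By \eqref{eq:signed},
\begin{equation}\label{eq:pointwise}
\Bigl(\sum_l\lambda_lg_\alpha(y_l)\Bigr)^2\le(C_Bn)^{2r}\sum_l\E_{\pi_\psi}\bigl[(G_u-G_{t-1})^2\mid\omega^l_t\bigr].
\end{equation}

\emph{Averaging.} Integrate \eqref{eq:pointwise} with $\omega_t$ distributed according to $\pi_\psi$ and with independent $y_l\sim\hat\mu_\alpha$. By Andr\'eief's identity, the left side becomes $(d+2)!$ times the Gram determinant of $(1,\Sigma_\alpha^{-1/2}y,g_\alpha)$ in $L^2(\hat\mu_\alpha)$. This determinant is the product of $\inf_\ell\int(g_\alpha-\ell)^2\dd\hat\mu_\alpha$ and the Gram determinant of $(1,\Sigma_\alpha^{-1/2}y)$. The latter is at least $1/C_B$ by \eqref{eq:nondeg}. By Proposition~\ref{prop:reg}(3), the law of $\omega^l_t$ is at most $e^\Gamma$ times the law of $\omega_t$. Thus
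\[
\inf_\ell\int(g_\alpha-\ell)^2\dd\hat\mu_\alpha\le(C_Bn)^{2r}\sum_{s=t}^u\E_{\pi_\psi}(G_s-G_{s-1})^2 .
\]
When we sum over $\alpha$, each increment appears at most $n(r+1)\le n2^r$ times. Since $\sum_s\E(G_s-G_{s-1})^2\le\E G^2$, the result follows.
\end{proof}

Theorem~\ref{thm:bound} bounds $\psi_\alpha+\log p_\alpha$ but not $\psi_\alpha$ itself. In the next proof we therefore treat separately the sets where $p_\alpha$ is very large or very small.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Put $\psi$ and $\psi^\star$ in the good gauge. Let $\chi(p):=p-1-\log p$, so that $H_\alpha:=H_\alpha(\psi)=\int\chi(p_\alpha)\dd\mu_\alpha$. We use that
\begin{equation}\label{eq:chi}
\chi(p)\ge\max\{1,\ p/2,\ |\log p|/2\}\qquad\text{if }|\log p|\ge2 .
\end{equation}
With $L:=2\Gamma_0+2$, define
\[
w_\alpha:=(\log p_\alpha-L)_+,\qquad\bar\psi:=\psi^\star-w,\qquad g:=\psi-\bar\psi,\qquad S_\alpha:=\{|\log p_\alpha|\le L\}.
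\]
By Theorem~\ref{thm:bound} and \eqref{eq:chi},
\begin{equation}\label{eq:g}
|g_\alpha+\min(\log p_\alpha,L)|\le2\Gamma_0,\qquad\mu_\alpha(S_\alpha^c)\le\varepsilon_0\le1/(4K).
\end{equation}

\emph{From $\psi^\star$ to $\bar\psi$.} Order the prices by date, and within each date by asset. By Proposition~\ref{prop:reg}(3), under $\pi^\star$ the law of $x_\alpha$ given the earlier prices is at most $e^{2\Gamma_0}\mu_\alpha$. Identity \eqref{eq:pyth}, the variational formula for entropy, and $w\ge0$ give
\begin{equation}\label{eq:wells}
D(\psi^\star)-D(\bar\psi)\le\log\int e^{\sum_\alpha w_\alpha}\dd\pi^\star\le\sum_\alpha e^{2\Gamma_0}\int(e^{w_\alpha}-1)\dd\mu_\alpha\le2\sum_\alpha H_\alpha .
\end{equation}

\emph{Strong concavity between $\psi$ and $\bar\psi$.} Let $\psi^\lambda:=\psi-\lambda g$ for $\lambda\in[0,1]$. Then $\int\psi^\lambda_\alpha\dd\mu_\alpha\le\Gamma_0$, and $\int e^{-\psi^\lambda_\alpha}\dd\mu_\alpha\le2e^{\Gamma_0}$ by H\"older's inequality. Moreover $\psi^\lambda_\alpha\le C$ on $S_\alpha$. After adding constants, $\psi^\lambda$ is thus $C$-normalized, and the corresponding $\hat\mu_\alpha$ dominates $C^{-1}\mu_\alpha$ on $S_\alpha$. Put
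\[
d_\alpha^2:=\min_{\ell\text{ affine}}\int_{S_\alpha}(g_\alpha-\ell)^2\dd\mu_\alpha .
\]
The function $G=\log(\mathrm d\pi_{\psi^{\lambda\pm\eta}}/\mathrm d\pi_{\psi^\lambda})$ has the form required in Proposition~\ref{prop:hedge}, with potential $\pm\eta g$. By \eqref{eq:cont}, $|G|\le1$ for small $\eta$. Hence, with $A=n(Cn)^{2r}$,
\[
H(\pi_{\psi^\lambda}\mid\pi_{\psi^{\lambda\pm\eta}})=\int(e^G-1-G)\dd\pi_{\psi^\lambda}\ge\frac13\int G^2\dd\pi_{\psi^\lambda}\ge\frac{\eta^2}A\sum_\alpha d_\alpha^2 .
\]
By \eqref{eq:breg}, the continuous function $\lambda\mapsto D(\psi^\lambda)+\lambda^2A^{-1}\sum_\alpha d_\alpha^2$ has nonpositive second differences at each interior point, for all small steps. It is therefore concave. Bounding its slope at $0$ by \eqref{eq:breg}, and using \eqref{eq:gap} and \eqref{eq:wells}, we obtain
\begin{equation}\label{eq:main}
H(\pi^\star\mid\pi_\psi)\le\sum_\alpha\Bigl(2H_\alpha+\int g_\alpha(1-p_\alpha)\dd\mu_\alpha-\frac{d_\alpha^2}A\Bigr).
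\end{equation}

\emph{Comparison with the marginal entropies.} Let $\ell_\alpha$ attain $d_\alpha$. Since $|g_\alpha|\le C$ on $S_\alpha$, \eqref{eq:affine} gives $|\ell_\alpha|\le C$ on $\cX_\alpha$. We may subtract $\ell_\alpha$ from $g_\alpha$ in \eqref{eq:main}, because $p_\alpha\mu_\alpha$ and $\mu_\alpha$ have the same mass and mean. On $S_\alpha$ we have $(1-p_\alpha)^2\le C\chi(p_\alpha)$. Off $S_\alpha$, \eqref{eq:chi} and \eqref{eq:g} give $|g_\alpha-\ell_\alpha|\,|1-p_\alpha|\le C\chi(p_\alpha)$. Each term of \eqref{eq:main} is therefore at most
\[
CH_\alpha+Cd_\alpha\sqrt{H_\alpha}-d_\alpha^2/A\le CAH_\alpha .\qedhere
\]
\end{proof}

\section{Exponential convergence}\label{sec:convergence}

\subsection{Rates of convergence}

By \eqref{eq:gap}, \eqref{eq:breg} and Theorem~\ref{thm:rep},
\begin{equation}\label{eq:delta0}
\Delta_k\le\Delta_0=D(\psi^\star)-D(0)\le2\Gamma_0m .
\end{equation}
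This bound handles the steps at which the stability estimate does not apply.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For the greedy order, put $\eta_k:=\max_\alpha H_\alpha(\psi^k)$. By \eqref{eq:decr}, $\Delta_k-\Delta_{k+1}\ge\eta_k$. If $\eta_k\le\varepsilon_0$, Theorem~\ref{thm:stab} gives $\Delta_k\le n(Cn)^{2r}m\eta_k$. Otherwise \eqref{eq:delta0} gives $\Delta_k\le(2\Gamma_0/\varepsilon_0)m\eta_k$. In both cases $\Delta_k-\Delta_{k+1}\ge\Delta_k/(mA)$, after enlarging $C$.

For a cyclic order, put $\eta:=\Delta_{sm}-\Delta_{(s+1)m}$. If $\eta\le\varepsilon_1/m$, Lemma~\ref{lem:sweep} and Theorem~\ref{thm:stab} give $\Delta_{(s+1)m}\le n(Cn)^{2r}m^2\eta$. Otherwise the same bound follows from \eqref{eq:delta0}. After enlarging $C$ again, $\Delta_{sm}\le m^2A\eta$, which is the claimed contraction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Suppose first that $\eta_k\le\varepsilon_0$, and drop the last term of \eqref{eq:main}. By \eqref{eq:chi}, \eqref{eq:g} and Pinsker's inequality,
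\[
\int|g_\alpha|\,|1-p_\alpha|\dd\mu_\alpha\le2L\sqrt{2H_\alpha}+2H_\alpha .
\]
Since $L\le4\Gamma_0$, this gives $\Delta_k\le16\Gamma_0m\sqrt{\eta_k}$. Together with \eqref{eq:delta0}, we have $\Delta_k\le16\Gamma_0m\sqrt{\eta_k/\varepsilon_0}$ for every $k$. As long as $\Delta_{k+1}>0$,
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\eta_k}{\Delta_k^2}\ge\frac{\varepsilon_0}{(16\Gamma_0m)^2}.
\]
Summing over $k$ proves the theorem.
\end{proof}

\subsection{An example with long memory}

We construct a market in which the hedging error made at one date is replicated at the next date by an option position that is $L$ times smaller.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=r$, and let $L\ge N^2$ be a large integer. In this proof all constants are absolute. The prices are $x^j_0=0$ and $x^j_t=\lambda^ty^j_t$ with $y^j_t\in\{-1,0,1\}$, where $\lambda$ is chosen below.

\emph{Groups of assets.} A group consists of $b=30L^5$ assets. It carries a statistic $T$, which is either $\sum_jy^j$ or $\sum_j(y^j)^2-2b/3$. We claim that for every $|\xi|\le L^5$ there is an exchangeable law on $\{-1,0,1\}^b$ whose log-density has oscillation $O(1)$ in each coordinate and which satisfies
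\begin{equation}\label{eq:group}
\E T=\xi,\qquad\E e^{2|T-\xi|}\le C .
\end{equation}
Under the uniform law, $T$ is unimodal with mode $0$. On $|T|\le b/6$, the ratios of its consecutive probabilities are bounded above and below, as one sees by counting one-coordinate moves. Weight the uniform law by $e^{-a|T-\xi'|}$, with a large absolute constant $a$ and $|\xi'|\le b/10$. Then $\E e^{2|T-\xi'|}\le C$, so the mean is $\xi'+O(1)$. The intermediate value theorem gives \eqref{eq:group}. For the second statistic the law is invariant under sign changes, so each $y^j$ is centered.

Let $\mathcal S:=\{-L,\dots,L\}$. We use one group with the second statistic, denoted $U$. For each $\sigma\in\mathcal S$ we use two groups with the first statistic, denoted $S_\sigma$ and $T_\sigma$. Thus $n=(4L+3)b\le CL^6$.

\emph{One transition.} For a state $s\in\mathcal S$ we define a law of $(y,z)$ as follows. The factor takes values in $\mathcal S\cup\{*\}$, with probabilities
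\[
q_s(*)=1-L^{-3},\qquad q_s(\sigma)=q\,e^{L\one_{\sigma=s}},\qquad q:=\frac{L^{-3}}{e^L+2L}.
\]
Given $z$, the groups are independent and have the laws \eqref{eq:group} with means
\[
U:\ L^4z\ \ (0\text{ if }z=*),\qquad S_\sigma:\ L\sigma(L^3\one_{z\ne*}-1),\qquad T_\sigma:\ L^2(\one_{z=\sigma}-q).
\]
We then modify the conditional law of the single group $T_s$. Multiply it by $\exp\bigl((T_s-L^2\one_{z=s})/L\bigr)$ and normalize. By \eqref{eq:group}, the normalizing constant is $1+O(1/L)$ and the mean of $T_s$ moves by $O(1/L)$. Next use \eqref{eq:shift}, with equal $v_j$, to make this mean $L^2(\one_{z=s}-q_s(s))$. The total shift is $O(1/L)$, so the density changes by a factor $1+O(1/L)$.

After averaging over $z$, every $y^j$ is centered. The factor $e^{L\one_{z=s}}$ in $q_s$ cancels against the one in the tilt. So the logarithm of the probability of $(y,z)$ is
\begin{equation}\label{eq:logp}
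f(y,z)+T_s(y)/L+O(1/L),
\end{equation}
where $f$ does not depend on $s$ and has oscillation $O(1)$ in each $y^j$.

\emph{The path law.} Put $s_0=0$. At date $t$, use the above law with $s=s_{t-1}$, shifted by \eqref{eq:shift} so that $y_t$ has mean $y_{t-1}/\lambda$. With $\lambda:=nL^{N+1}$, the shift changes the density by a factor $1+O(L^{-N-1})$, so \eqref{eq:logp} still holds. Define the integer
\[
e_t:=U(y_t)-S_{s_{t-1}}(y_t)-Ls_{t-1},
\]
and set $s_t:=-e_t$ if $|e_t|\le L$, and $s_t:=0$ otherwise. This defines a martingale law $P$.

Let the $\mu_\alpha$ be the marginals of $P$, and let the $\Lambda_t$ be uniform. Each $\mu_\alpha$ is a centered three-point law with masses bounded below. Hence \eqref{eq:K1} and \eqref{eq:K2} hold with $\gamma_\alpha(x,y)=1+xy/\Sigma_\alpha$ and an absolute $K$, and Assumption~\ref{ass:marg} follows. Note that
\begin{equation}\label{eq:trade}
y^j_t=\lambda^{-t}(x^j_t-x^j_{t-1})+O(1/\lambda).
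\end{equation}
Thus the terms $T_{s_{t-1}}(y_t)/L$ in \eqref{eq:logp} are trading gains, up to $O(1/L)$. The $N$ error terms add up to $O(1)$. Hence $P=e^{-c-h\bullet x}\rho$ for a strategy $h$ and a cost $c$ whose oscillation in each price is $O(1)$.

\emph{An almost replicable portfolio.} Let $g$ be the potential with $g^j_t=L^{1-t}\bigl((y^j_t)^2-2/3\bigr)$ for $j$ in the group $U$, and $g^j_t=0$ otherwise. By \eqref{eq:trade}, there is a strategy $h'$ such that
\[
G:=\sum_\alpha g_\alpha+h'\bullet x=\sum_{t=1}^NL^{1-t}(e_t+Ls_{t-1})+O(L^{-N}).
\]
If $z_t\in\{*,s_{t-1}\}$, the prescribed means of $U$ and $S_{s_{t-1}}$ differ by exactly $Ls_{t-1}$. In that case $e_t$ has an exponential tail, by \eqref{eq:group}. The other values of $z_t$ have probability $O(e^{-L})$. So, outside an event of probability $O(Ne^{-L})$, we have $z_t\in\{*,s_{t-1}\}$ and $s_t=-e_t$ for all $t$. The sum then telescopes to $L^{1-N}e_N$. Since $|G|\le Cn$ and $N\le\sqrt L$, for large $L$ we get
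\[
\int G^2\dd P\le CL^{2-2N}+CNn^2e^{-L}\le CL^{2-2N}.
\]

\emph{Slow convergence.} Choose $\kappa\in(0,1]$ with $\kappa|G|\le1$. Run the algorithm for the cost $c+\kappa\sum_\alpha g_\alpha$, normalized by an additive constant. This cost has an absolute $M$. The optimizer is $P$, with potential $-\kappa g$. The iterate $\pi^0$ is the entropy projection on $\cM$ of the probability $R'\propto e^{-\kappa G}P$. By \eqref{eq:pyth},
\[
\Delta_0\le H(P\mid R')=\kappa\int G\dd P+\log\int e^{-\kappa G}\dd P\le\kappa^2\int G^2\dd P\le1 .
\]
The masses of the marginals are bounded below, and the updated index satisfies $H_\alpha(\psi^k)\le\Delta_k\le1$. Hence step $k$ changes the potential by at most $C\sqrt{\Delta_k}$ in supremum norm.

Suppose that $\Delta_k\le(1-\beta)^k\Delta_0$ for all $k$. Then $\psi^k$ converges to a potential $\psi^\infty$ with $\|\psi_\alpha^\infty\|_\infty\le C\sqrt{\Delta_0}/\beta$ and $\pi_{\psi^\infty}=P$. By the uniqueness in Theorem~\ref{thm:rep}, each $\psi^\infty_\alpha+\kappa g_\alpha$ is affine. For an asset of the group $U$ at date $1$, this forces $\|\psi^\infty_\alpha\|_\infty\ge\kappa/2$. Therefore $\beta\le CL^{1-N}$. Since $n\le CL^6$, this is at most $n^{-(N-1)/7}$ for large $L$.
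\end{proof}

\appendix
\section{Auxiliary proofs}

The following lemma provides the kernels in \eqref{eq:K1}. When $\nu$ has convex support it follows from \cite{KRW}. The proof below adapts the compactness and block approximation arguments of \cite[Section~2]{CMS}.

\begin{lemma}[A martingale kernel with bounded log-density]\label{lem:kernel}
Let $(\mu,\nu)$ satisfy the conditions imposed on $(\mu^i_{t-1},\mu^i_t)$ in Assumption~\ref{ass:marg}. Then $\mu$ and $\nu$ have the same mean, and there is a Borel function $\gamma$ satisfying \eqref{eq:K1} for some finite $K$.
\end{lemma}

\begin{proof}
Testing with $|y|^2+v\cdot y$ for all $v$ shows that the means agree. We take them to be zero. Let $F$ be a compact convex neighbourhood of $\conv\operatorname{supp}\mu$ inside $\operatorname{int}\conv\operatorname{supp}\nu$. Consider the convex $1$-Lipschitz functions $u\ge u(0)=0$ that have a subgradient of norm one at some point of $F$. They form a compact set for locally uniform convergence, and none of them is affine on $\conv\operatorname{supp}\nu$. Hence $\int u\dd(\nu-\mu)\ge\varepsilon>0$ on this set.

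Let $u\ge u(0)=0$ be any convex function on $\R^d$, and let $\tilde u$ be the supremum of its tangent planes at points of $F$. Then $\tilde u\le u$, with equality on $F$. By scaling, $\int\tilde u\dd(\nu-\mu)\ge\varepsilon\operatorname{Lip}(\tilde u)$. For a small $\delta>0$, independent of $u$, it follows that
\[
\int u\bigl((1+\delta)x\bigr)\dd\mu\le\int\tilde u\dd\mu+\varepsilon\operatorname{Lip}(\tilde u)\le\int u\dd\nu .
\]
By Strassen's theorem \cite{Strassen}, measures in convex order admit a martingale coupling. So there is a kernel $\gamma^0$ from $\mu$ to $\nu$ with mean $(1+\delta)x$.

Partition $\operatorname{supp}\nu$, up to a null set, into finitely many sets $A_j$ of positive measure and diameter at most $\eta$. Put
\[
\gamma^1(x,y):=\frac1{1+\delta}\Bigl(\delta+\sum_j\one_{A_j}(y)\frac{\gamma^0(x,A_j)}{\nu(A_j)}\Bigr).
\]
This function is bounded, is at least $\delta/(1+\delta)$, and is the density of a coupling of $\mu$ and $\nu$. For $\mu$-almost every $x$ its mean is $x+v(x)$, where $|v|\le\eta$ and $\int v\dd\mu=0$. Let $\Sigma$ be the covariance of $\nu$. For small $\eta$, the function $\gamma:=\gamma^1-v(x)\cdot\Sigma^{-1}y$ has the required properties outside a $\mu$-null set of $x$. For $x\in\operatorname{supp}\mu$ in that null set, take the nearest point $x'$ of a finite $\eta$-net of good points, and put $\gamma(x,y):=\gamma(x',y)+(x-x')\cdot\Sigma^{-1}y$.
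\end{proof}

\end{document}
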